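\documentclass{article}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}
\title{Gaussian mixture universality of linear regression under subexponential and subWeibull covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under subexponential covariates, sparse Huber regression is known to obey the Gaussian error bound up to constant factors. We prove an exact form of this resemblance, assuming only a tail bound on the covariates. For every subexponential or subWeibull vector in $\R^d$, the unit ball can be covered by $\exp(d^{1/2+o(1)})$ convex sets, on each of which all marginals of the vector are close to those of a Gaussian mixture with a bounded number of components. It follows that, when $n\geq d^{1/2+\gamma}$, the minimum of a penalized empirical risk over any parameter set of dimension $O(n)$ is determined by Gaussian mixture problems, up to an arbitrarily small error. The coordinates of the covariates may be arbitrarily dependent, and the loss, the penalty and the parameter set may be nonconvex. The exponent $1/2$ is optimal, already for subexponential covariates.
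\end{abstract}

\section{Introduction}
Consider the linear regression model
\begin{align}
\label{model}
y_i=\ip{x_i}{\beta^*}+\xi_i,\quad i=1,\dots,n,
\end{align}
where $\beta^*\in\R^d$, the $x_i$ are i.i.d.\ copies of a random vector $x$, and the $\xi_i$ are i.i.d.\ and independent of the covariates. Suppose that $\beta^*$ is $s$-sparse and $x$ is isotropic and $L$-subexponential. Sasai \cite{Sas} showed that $\ell_1$-penalized Huber regression then attains the Gaussian rate $\sqrt{s\log(d/s)/n}$ once $n$ exceeds a constant multiple of $s\log(d/s)$. Thus subexponential covariates act like Gaussian ones up to constant factors.

At the critical sample size $n\asymp s\log(d/s)$ the rate is of constant order, so these factors matter. We ask in what sense the covariates act \emph{exactly} like Gaussian ones. They cannot simply be replaced by a Gaussian vector: a coordinate of a vector of random signs is not Gaussian, and the Huber loss detects this. For this reason, the general universality theorems \cite{MonSae,Dan} assume that $\ip{x}{v}$ is nearly Gaussian, or nearly Gaussian given a class label, for every relevant parameter $v$.

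We show that a local form of this assumption always holds. Fix $\gamma>0$. The unit ball of error vectors $v=\beta-\beta^*$ can be split into $\exp(d^{1/2+\gamma})$ cells, and on each cell the assumption holds for a suitable label with a bounded number of values. The trivial splitting into small balls needs $\exp(Cd)$ cells. When $n$ is much larger than the logarithm of the number of cells, an estimator cannot overfit by choosing among them. We obtain
\begin{align}
\label{informal}
\text{minimal empirical risk}\ \approx\ \min_{\text{cells}}\ \E\big[\text{minimal empirical risk on the cell, for its Gaussian mixture}\big].
\end{align}
This holds for $d\leq n^{2-\gamma}$, which is far beyond the proportional regime $d\asymp n$, and it fails for $d\geq Cn^2$. It also holds for subWeibull tails, which are heavier than those treated in \cite{Sas}.

Throughout, $C$ denotes a constant that may depend on the fixed parameters of a statement, but not on $n$, $d$ or the distributions. The symbol $o(1)$ refers to $d\to\infty$ and is uniform in the same sense.

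\section{Related work, estimators and key idea}
\subsection{Some definitions}
Let $\B$ be the Euclidean unit ball of $\R^d$. We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and trace norms, $\law(\cdot)$ for the law, $W_p$ for the Wasserstein distance and $\KL$ for the relative entropy. The letter $g$ denotes a standard Gaussian vector independent of everything else. Gaussian laws may be degenerate.

\begin{definition}[subWeibull random vector]
Let $0<\alpha\leq1$ and $L>0$. A random vector $x\in\R^d$ is $(\alpha,L)$-subWeibull if
\begin{align}
\E\exp\big(|\ip{x}{v}/L|^\alpha\big)\leq2\quad\text{for all }v\in\B.
\end{align}
It is isotropic if $\E x=0$ and $\E xx^\top=I$.
\end{definition}
The covariates of \cite{Sas} are the isotropic ones with $\alpha=1$.

\begin{definition}[label and Gaussian mixture]
A $K$-label is a measurable function $J$ of $x$ with at most $K$ values. The Gaussian mixture $x^J$ is obtained by drawing $J$, and then drawing a Gaussian vector with mean $\E[x\mid J]$ and covariance $\operatorname{Cov}(x\mid J)$.
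\end{definition}

\begin{definition}[distance from normality]
For a law $P$ on $\R$, let $G(P)$ be the $W_2$ distance from $P$ to the Gaussian law with the same mean and variance. For a label $J$, put
\begin{align}
P_{v,J}=\law(\ip{x}{v}\mid J),\qquad \Delta_J(v)=\E\,G(P_{v,J}).
\end{align}
\end{definition}
Coupling conditionally on $J$ gives
\begin{align}
\label{w1}
W_1\big(\law\ip{x}{v},\law\ip{x^J}{v}\big)\leq\Delta_J(v).
\end{align}
Since $|G(P)-G(Q)|\leq2W_2(P,Q)$, the function $\Delta_J$ is Lipschitz, with a constant depending only on $\alpha$ and $L$.

\subsection{Related work}
Error bounds up to constant or logarithmic factors are given in \cite{Siv,GenKip,Sas} for subexponential covariates and in \cite{KucCha} for subWeibull covariates. Exact asymptotics of convex estimators are available for Gaussian covariates \cite{Thr} and for Gaussian mixtures \cite{Lou}. Many Gaussian results extend to covariates with independent coordinates \cite{KorMon,OymTro,HanShe}.

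The closest results are those of Montanari and Saeed \cite{MonSae} and Dandi et al.\ \cite{Dan}. For $n\asymp d$ and dependent coordinates, they prove that possibly nonconvex empirical risk minimization has the same value as under a Gaussian vector or a Gaussian mixture. They assume a one-dimensional central limit theorem uniformly over the parameter set (Assumption 4 in \cite{Dan}), and verify it for particular feature maps. Proposition \ref{p:cover} below supplies such a theorem on each cell, for every subWeibull vector. The replacement argument in Section \ref{s:swap} follows theirs and that of \cite{KorMon}.

For convex problems, Yaakoubi et al.\ \cite{Yaa} predict that universality breaks down through the projection of $x$ on the mean of the estimator; see also \cite{Zha}. Theorem \ref{t:one} proves a statement of this one-direction type without convexity. For quadratic features arising in ellipsoid fitting, Misiakiewicz and Wen \cite{MisWen} separate a structured part of the parameter from a part that can be made Gaussian. Universality for the squared loss and for convex recovery with dependent coordinates is studied in \cite{KoeSoh,Abb}.

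\subsubsection{Other related work}
Most marginals of a high-dimensional vector are close to Gaussian mixtures \cite{Sud,DiaFre,Wei}, and those of a log-concave vector are close to Gaussian \cite{Kla}. These theorems discard an exceptional set of directions, which may contain all sparse or low-rank parameters. We need to treat every direction.

Simplifying a measure by a reweighting of small entropy cost is a known idea; see \cite{Eld}. Barak, Kothari and Steurer \cite{BKS} showed that a cost of order $\sqrt d$ makes the second moment matrix nearly rank one in the Frobenius norm. We also use the theorem of Marcinkiewicz \cite{Mar}: \emph{a characteristic function that is the exponential of a polynomial is Gaussian}. See \cite{MicSah} for other central limit theorems based on this kind of rigidity.

\subsection{Estimators and key idea}
We write estimators in terms of $v=\beta-\beta^*$. Given a loss $\ell$, a penalty $R$, a set $S$, and i.i.d.\ copies $z_i$ of a random vector $z$, independent of the noise, define
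\begin{align}
\label{value}
V_z(S)=\inf_{v\in S}\Big\{\frac1n\sum_{i=1}^n\ell\big(\xi_i-\ip{z_i}{v}\big)+R(v)\Big\},\qquad V_z(\emptyset)=+\infty.
\end{align}
For $z=x$ this is the minimal penalized empirical risk in \eqref{model}.

The key idea is to fix $x$ and let $v$ be random. We first reweight the law of $v$ so that tilting it by $\exp(\sqrt t\ip{g}{v})$ barely changes the law of $\ip{x}{v}$. Averaged over $g$, the $k$th cumulant tensor of the tilted law is a Hermite coefficient of a Lipschitz function, so its squared norm is $O(t^{1-k})$. Contracting it with $x^{\otimes k}$ costs a factor $d^{k/2}$ in mean square. Hence the $k$th cumulant of $\ip{x}{v}$ is small whenever
\begin{align}
t\,(\sqrt d/t)^k\ll1.
\end{align}
For $t=d^{1/2+\gamma}$ this gives nothing for small $k$, but it removes all cumulants of large order. Marcinkiewicz's theorem then removes the remaining cumulants of order at least three.

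\section{Main results and key propositions}
This section states three theorems and the two propositions on which they rest. The proofs are in the Appendix.

\begin{assumption}
\label{a:main}
The loss, the noise, the parameter set $T$ and the penalty satisfy the following.
\begin{itemize}
\item[(i)] $\ell\geq0$, the function $\sqrt{1+\ell}$ is $1$-Lipschitz, and $\E\,\ell(\xi_1)^2\leq\sigma^2$.
\item[(ii)] $T\subset\B$ is nonempty and, for every integer $j\geq1$, is covered by $e^{\kappa nj}$ balls of radius $2^{-j}$.
\item[(iii)] $R:T\to\R$ is bounded below.
\end{itemize}
\end{assumption}
Condition (i) allows the Huber, absolute, quantile and squared losses, and bounded nonconvex losses. For the Huber loss, noise with a finite second moment suffices. Condition (ii) allows any set of $O(s)$-sparse vectors when $n\gtrsim s\log(ed/s)$, any set of $p\times p$ matrices of rank $O(r)$ when $n\gtrsim rp$, and any set at all when $n\gtrsim d$. Any other fixed radius can be reduced to $1$ by rescaling $x$.

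\begin{theorem}
\label{t:main}
Fix $\alpha,L,\sigma,\kappa$ and $\gamma,\eps\in(0,1)$. There are $K$ and $d_0$ with the following property. For every $(\alpha,L)$-subWeibull vector $x\in\R^d$ with $d\geq d_0$, there are a Borel partition $C_1,\dots,C_N$ of $\B$ with $N\leq\exp(d^{(1+\gamma)/2})$ and $K$-labels $J_1,\dots,J_N$ such that
\begin{align}
\label{main}
\E\Big|V_x(T)-\min_{a}\E V_{x^{J_a}}(T\cap C_a)\Big|\leq\eps
\end{align}
for every $n\geq d^{1/2+\gamma}$ and every loss, noise, set and penalty satisfying Assumption \ref{a:main}.
\end{theorem}

The cells and the mixtures are chosen once for the law of $x$. They do not depend on $n$, $\beta^*$ or the estimator. The theorem also locates estimators, because it applies to every $S\subset T$. Let $\mc V(S)$ be the deterministic minimum in \eqref{main} for the set $S$. If $\mc V(S)\geq\mc V(T)+2\delta$, then with probability at least $1-2\eps/\delta$, no point of $S$ is within $\delta$ of the optimal value over $T$. Taking $S=\{v\in T:\|v\|_2\notin[r_1,r_2]\}$ confines the estimation error to $[r_1,r_2]$.

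Under a thin-shell condition the mixtures can be replaced by simpler vectors. For an isotropic $x$ and a unit vector $e$, define
\begin{align}
\tau(x)=\sup_{\Pi}\E\Big|\frac{\|\Pi x\|_2^2}{\operatorname{rank}\Pi}-1\Big|,\qquad x^e=\ip{x}{e}e+(I-ee^\top)g,
\end{align}
where $\Pi$ ranges over orthogonal projections of rank at least $\sqrt d\log d$.

\begin{theorem}
\label{t:one}
Fix the parameters of Theorem \ref{t:main}. There is $\tau_0>0$ such that, if $x$ is also isotropic and $\tau(x)\leq\tau_0$, then Theorem \ref{t:main} holds with $x^{J_a}$ replaced by $x^{e_a}$ for some unit vectors $e_a$. For the squared loss $\ell(u)=u^2$, moreover,
\begin{align}
\label{ls}
\E\big|V_x(T)-\E V_g(T)\big|\leq\eps.
\end{align}
\end{theorem}
Every isotropic log-concave vector is subexponential and has $\tau(x)=o(1)$, by the thin-shell theorem \cite{Kla} applied to $\Pi x$. Another example is the rank-one design $x=g\otimes g'$, where $g,g'\in\R^p$ are independent and $d=p^2$. It is isotropic and subexponential with an absolute constant, and Wick's formula gives $\operatorname{Var}\|\Pi x\|_2^2\leq Cp\operatorname{rank}\Pi$. This design shows that the exponent $1/2$ cannot be lowered.

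\begin{theorem}
\label{t:lower}
There is an absolute constant $c>0$, and for each $K$ a number $n_0$, such that the following holds. Let $x=g\otimes g'$, $n_0\leq n\leq c\sqrt d$, $\ell(u)=|u|$, $\xi_i=0$ and $R=0$. For every finite Borel partition of $\B$, with any number of cells, and every choice of $K$-labels, there is $T\subset\B$ with $|T|\leq e^{7n}$ for which the left-hand side of \eqref{main} exceeds $1/10$.
\end{theorem}

Theorem \ref{t:lower} concerns general parameter sets, and we do not decide whether sparse vectors alone allow a smaller $n$. The constants $K$ and $d_0$ come from compactness arguments and are not explicit.

The next proposition is the structural result behind Theorems \ref{t:main} and \ref{t:one}. It does not involve regression.

\begin{proposition}
\label{p:cover}
Fix $\alpha,L$ and $\gamma,\eps\in(0,1)$. There are $K$, $d_0$ and $\tau_0>0$ such that the following holds for every $(\alpha,L)$-subWeibull vector $x\in\R^d$ with $d\geq d_0$.
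\begin{itemize}
\item[(a)] $\B$ is the union of at most $\exp(d^{1/2+\gamma})$ closed symmetric convex sets $U_a$, each with a $K$-label $J_a$ such that $\Delta_{J_a}(v)\leq\eps$ for all $v\in U_a$.
\item[(b)] If $x$ is isotropic and $\tau(x)\leq\tau_0$, there is a cover of the same kind with unit vectors $e_a$ such that $W_1(\law\ip{x}{v},\law\ip{x^{e_a}}{v})\leq\eps$ for all $v\in U_a$.
\end{itemize}
\end{proposition}
The proof of Theorem \ref{t:lower} shows that $\exp(c\sqrt d)$ sets can be necessary in (a). Proposition \ref{p:cover} is derived from a central limit theorem in which the direction is random. For a probability measure $\nu$ on $\B$ and a fixed $x$, let $Q_{\nu,x}$ be the law of $\ip{x}{v}$ for $v\sim\nu$.

\begin{proposition}
\label{p:clt}
Fix $\alpha,L$ and $\gamma\in(0,1)$, and let $t=d^{1/2+\gamma}$. For every $(\alpha,L)$-subWeibull vector $x\in\R^d$ and every finitely supported probability measure $\mu$ on $\B$, there is a probability measure $\nu\leq e^{4t}\mu$ such that $\E\,G(Q_{\nu,x})=o(1)$.
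\end{proposition}

\appendix
\section{Proofs of the key propositions}
\subsection{Preparation}
For laws $P,Q$ on $\R$ with characteristic functions $\hat P,\hat Q$, let $D(P,Q)$ be the norm of $\hat P-\hat Q$ in $L_2(\mc N(0,1))$. This metric is jointly convex and metrizes weak convergence. It satisfies $D\leq W_1\leq W_2$ and
\begin{align}
\label{dgauss}
D\big(\mc N(a,b),\mc N(a',b')\big)\leq|a-a'|+|b-b'|,
\end{align}
where $b,b'$ are the variances. Let $\mc G$ be the set of Gaussian laws, and let $\cum_k(P)$ be the $k$th cumulant. Call a random law $P$ \emph{tame} if $\E\int\exp(|u/L|^\alpha)\,dP(u)\leq2$. For $v\in\B$, the law $P_{v,J}$ is tame. So is $Q_{\nu,x}$ whenever $\nu$ is independent of $x$.

\begin{lemma}
\label{l:compact}
The following hold along any sequence of tame random laws $P,Q$.
\begin{itemize}
\item[(a)] If $\E D(P,Q)\to0$, then $\E|\cum_k(P)-\cum_k(Q)|\to0$ for every $k$.
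\item[(b)] If $\E D(P,\mc G)\to0$, then $\E G(P)\to0$.
\item[(c)] If, for some fixed $q$, $\E|\cum_k(P)|\to0$ for every $k>q$, then $\E G(P)\to0$.
\end{itemize}
\end{lemma}
\begin{proof}
The set $\mc K_M=\{P:\int\exp(|u/L|^\alpha)dP\leq M\}$ is weakly compact, and $G$ and all cumulants are continuous on it. Each claim has the form ``$\E f_1\to0$ implies $\E f_2\to0$'', with $f_1,f_2\geq0$ continuous on $\mc K_M$ or $\mc K_M^2$. In (c) we take $f_1=\sum_{k>q}2^{-k}\min(1,|\cum_k|)$.

In each case $f_1=0$ implies $f_2=0$. This is clear in (a), and in (b) it holds because $\mc G$ is weakly closed. In (c), if $f_1(P)=0$, the moment series of $P$ is the entire function $\exp(\sum_{k\leq q}\cum_k(P)z^k/k!)$. So $P$ has all exponential moments, and Marcinkiewicz's theorem shows that $P$ is Gaussian.

By compactness, $f_2\leq\delta+C_{M,\delta}f_1$ on these sets, for every $\delta>0$. A tame law lies outside $\mc K_M$ with probability at most $2/M$, and tameness gives $\E f_2^2\leq C$. Hence $\limsup\E f_2\leq\delta+C/\sqrt M$.
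\end{proof}

\begin{lemma}
\label{l:stable}
Let $\mu$ be a probability measure with full support on a finite set, and let $t>0$. Let $\Phi$ be a $C^1$ function near the probability simplex. Suppose that at each point of the simplex its partial derivatives differ from one another by at most $\omega$. Then there is a probability measure $\nu\leq e^{t\omega}\mu$ such that, for every probability measure $\nu'$,
\begin{align}
\Phi(\nu')-\Phi(\nu)-\ip{\nabla\Phi(\nu)}{\nu'-\nu}\leq\KL(\nu'\|\nu)/t.
\end{align}
\end{lemma}
\begin{proof}
Let $\nu$ maximize $t\Phi(\nu)-\KL(\nu\|\mu)$. The entropy has infinite slope at the boundary, so $\nu$ has full support and $\log(\nu/\mu)=t\nabla\Phi(\nu)+\text{const}$. Since $\nu/\mu\leq1$ at some point, $\nu\leq e^{t\omega}\mu$. The same identity gives
\begin{align*}
\KL(\nu'\|\mu)=\KL(\nu'\|\nu)+\KL(\nu\|\mu)+t\ip{\nabla\Phi(\nu)}{\nu'-\nu}.
\end{align*}
The claim now follows from the maximality of $\nu$.
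\end{proof}

\begin{lemma}
\label{l:label}
For every $\eta>0$ there is $K=K(\eta,\alpha,L)$ with the following property. Let $x$ be $(\alpha,L)$-subWeibull, $m\in\B$, $\Sigma\succeq0$ and $\tr\Sigma\leq1$. There is a $K$-label $J$ such that each of the random variables
\begin{align}
\ip{x}{m}\quad\text{and}\quad x^\top\Sigma^{1/2}O\Sigma^{1/2}x\quad(\|O\|_{\rm op}\leq1)
\end{align}
is within $L_1$ distance $\eta$ of a function of $J$.
\end{lemma}
\begin{proof}
Put $w=\Sigma^{1/4}x$, and consider the operator $A\mapsto w^\top Aw$ from matrices with the Frobenius norm to $L_2$. Let $s_1\geq s_2\geq\cdots$ be its singular values and $\phi_j\in L_2$ its singular functions. For an independent copy $x'$ of $x$,
\begin{align*}
\sum_js_j^4=\|\E w^{\otimes4}\|_F^2=\E\ip{x}{\Sigma^{1/2}x'}^4\leq C\,\E(x^\top\Sigma x)^2\leq C.
\end{align*}
The last step is Minkowski's inequality in an eigenbasis of $\Sigma$. Thus $s_j\leq Cj^{-1/4}$.

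H\"older's inequality for Schatten norms gives $\|\Sigma^{1/4}O\Sigma^{1/4}\|_F\leq1$. So each of our quadratic forms is within $Cr^{-1/4}$ in $L_2$ of some $\sum_{j\leq r}a_j\phi_j$ with $\|a\|_2\leq C$. Fix $r$ with $Cr^{-1/4}\leq\eta/2$. The vector $(\phi_1,\dots,\phi_r,\ip{x}{m})$ has second moment at most $r+C$. Let $J$ be this vector, rounded to a fine grid inside a large ball and set to $0$ outside the ball. The radius and mesh needed for the remaining error $\eta/2$ depend only on $\eta,\alpha,L$.
\end{proof}

\subsection{Proof of Proposition \ref{p:clt}}
Let $\Psi(v)$ be the function $(x,\lambda)\mapsto e^{i\lambda\ip{x}{v}}$, which is a unit vector of $L_2(\law(x)\otimes\mc N(0,1))$. Apply Lemma \ref{l:stable} on the support of $\mu$, with $\Phi(\nu)=\|\int\Psi\,d\nu\|^2$ and $\omega=4$. We obtain $\nu\leq e^{4t}\mu$ such that, for all $\nu'$,
\begin{align}
\label{stab1}
\E_xD(Q_{\nu',x},Q_{\nu,x})^2\leq\KL(\nu'\|\nu)/t.
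\end{align}

Define $\Lambda(h)=\log\int e^{\ip{h}{v}}d\nu(v)$ and $d\nu_h=e^{\ip{h}{v}-\Lambda(h)}d\nu$. Since $\nu$ is supported in $\B$, we have $\|\nabla\Lambda\|_2\leq1$ and $\tr\nabla^2\Lambda\leq1$. Take $t_0=d^{(1+\gamma)/2}$ and $h=\sqrt{t_0}\,g$. Jensen's inequality gives $\E\Lambda(h)\geq0$. By Gaussian integration by parts,
\begin{align*}
\E\KL(\nu_h\|\nu)=\E\ip{h}{\nabla\Lambda(h)}-\E\Lambda(h)\leq t_0\,\E\tr\nabla^2\Lambda(h)\leq t_0.
\end{align*}
As $t_0/t\to0$, \eqref{stab1} and Lemma \ref{l:compact}(a) give $\E|\cum_k(Q_{\nu_h,x})-\cum_k(Q_{\nu,x})|=o(1)$ for every fixed $k$. Now $\cum_k(Q_{\nu_h,x})=\ip{\nabla^k\Lambda(h)}{x^{\otimes k}}$. Averaging over $h$, we get
\begin{align}
\label{cum1}
\E_x\big|\cum_k(Q_{\nu,x})-\ip{A_k}{x^{\otimes k}}\big|=o(1),\qquad A_k=\E\nabla^k\Lambda(h).
\end{align}

Parseval's identity for the Hermite expansion and the Gaussian Poincar\'e inequality yield
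\begin{align}
\sum_{k\geq1}\frac{t_0^k\|A_k\|_F^2}{k!}=\operatorname{Var}\Lambda(\sqrt{t_0}\,g)\leq t_0.
\end{align}
For an independent copy $x'$ of $x$, we also have $\|\E x^{\otimes2k}\|_F^2=\E\ip{x}{x'}^{2k}\leq C_k\E\|x\|_2^{2k}\leq C_k'd^k$. Therefore
\begin{align}
\label{cum2}
\E\ip{A_k}{x^{\otimes k}}^2=\ip{A_k\otimes A_k}{\E x^{\otimes2k}}\leq C_k''\,t_0^{1-k}d^{k/2}\leq C_k''\,d^{1-\gamma k/2}.
\end{align}
By \eqref{cum1} and \eqref{cum2}, $\E|\cum_k(Q_{\nu,x})|=o(1)$ for every $k>2/\gamma$. Lemma \ref{l:compact}(c) completes the proof. The conclusion is uniform because the argument applies to every sequence of pairs $(\law(x),\mu)$ with $d\to\infty$. \qed

\subsection{Proof of Proposition \ref{p:cover}}
We prove both parts with $C\eps$ in place of $\eps$, where $C=C(\alpha,L)$. Put
\begin{align*}
t=d^{1/2+\gamma/3},\qquad t_1=d^{1/2+2\gamma/3},\qquad k=\lceil\eps^{-2}\rceil.
\end{align*}
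Let $\Omega$ be a finite subset of the unit sphere, and let $\mu$ be the uniform measure on it. The main task is to find one large subset of $\Omega$ all of whose signed averages of length $k$ are good directions.

\subsubsection{A stable measure}
For a probability measure $\nu$ on $\Omega$, let $m_\nu$ be its mean and $\Sigma_\nu$ its covariance. Put $\rho_\nu=\frac12(\int\theta\theta^\top d\nu+I/d)$, which has trace $1$ and eigenvalues in $[1/(2d),1]$. Apply Lemma \ref{l:stable} with parameter $t_1$ to
\begin{align*}
\Phi(\nu)=\|m_\nu\|_2^2+\tr(\rho_\nu\log\rho_\nu),\qquad\omega=4+\log(2d).
\end{align*}
The quantum Pinsker inequality \cite{Wat} states that $\tr\rho'(\log\rho'-\log\rho)\geq\frac12\|\rho'-\rho\|_*^2$ for positive definite matrices of trace $1$. We thus obtain $\nu\leq e^{t_1\omega}\mu$ such that, for all $\nu'$,
\begin{align}
\label{stab2}
\|m_{\nu'}-m_\nu\|_2^2+\tfrac12\|\rho_{\nu'}-\rho_\nu\|_*^2\leq\KL(\nu'\|\nu)/t_1.
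\end{align}
Write $m=m_\nu$ and $\Sigma=\Sigma_\nu$. Taking $d\nu'=(1+\delta\ip{u}{\theta-m})d\nu$ and letting $\delta\to0$ gives $\|\Sigma u\|_2^2\leq u^\top\Sigma u/(2t_1)$ for all $u$. Hence
\begin{align}
\label{opnorm}
\|\Sigma\|_{\rm op}\leq1/t_1.
\end{align}
A \emph{signed average} of $W\subset\Omega$ is a vector $k^{-1}\sum_{j\leq k}\zeta_j\theta_j$ with $\zeta_j=\pm1$ and $\theta_j\in W$. Repetitions are allowed.

\begin{lemma}
\label{l:alt}
Fix $K'$. Suppose that some vectors of $\B$ are declared bad, and that $\B$ is divided into $K'$ classes. Then one of the following holds.
\begin{itemize}
\item[(I)] Some $W\subset\Omega$ with $\nu(W)\geq1/2$ has no bad signed average.
\item[(II)] There is a finitely supported probability measure $\pi$ on the bad vectors of one class such that $\E G(Q_{\pi,x})=o(1)$. Its mean $\bar v$ and covariance $\Gamma$ satisfy
\begin{align}
\label{alt}
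\|\bar v-cm\|_2=o(1),\qquad\|\Gamma-\Sigma^{1/2}O\Sigma^{1/2}\|_*=o(1)
\end{align}
for some $c\in[-1,1]$ and some symmetric $O$ with $\|O\|_{\rm op}\leq1$.
\end{itemize}
\end{lemma}
\begin{proof}
Consider nonnegative measures on the tuples $(\zeta_j,\theta_j)_{j\leq k}$ whose average $v$ is bad. Among those for which the sum of the $k$ marginals of $\theta_1,\dots,\theta_k$ is at most $\nu$, choose one of maximal total mass $M$. Call a point of $\Omega$ saturated if equality holds there. By maximality, every bad tuple contains a saturated point. The saturated points have $\nu$-measure at most $kM$. If $M\leq1/(2k)$, the unsaturated points satisfy (I).

Otherwise, the tuples with one fixed sign pattern and with $v$ in one fixed class have mass at least $1/(2^{k+1}kK')$. Restrict to these tuples and normalize. Apply Proposition \ref{p:clt}, with $\gamma/3$, to the law of $v$, and reweight the tuples by the resulting density. Let $\pi$ be the new law of $v$. Then $\E G(Q_{\pi,x})=o(1)$, and the new law $\nu_j$ of $\theta_j$ is at most $Ce^{4t}\nu$. Since $t/t_1\to0$, \eqref{stab2} gives
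\begin{align*}
\|m_{\nu_j}-m\|_2=o(1),\qquad\|\Sigma_{\nu_j}-\Sigma\|_*=o(1).
\end{align*}
The first part of \eqref{alt} follows with $c=k^{-1}\sum_j\zeta_j$.

By the Cauchy--Schwarz inequality, the cross-covariance of $\theta_i$ and $\theta_j$ equals $\Sigma_{\nu_i}^{1/2}O_{ij}\Sigma_{\nu_j}^{1/2}$, with $\|O_{ij}\|_{\rm op}\leq1$ and $O_{ji}=O_{ij}^\top$. The Powers--St{\o}rmer inequality \cite{PowSto} states that $\|A^{1/2}-B^{1/2}\|_F^2\leq\|A-B\|_*$ for $A,B\succeq0$. So replacing both square roots by $\Sigma^{1/2}$ costs $o(1)$ in trace norm. The second part of \eqref{alt} follows with $O=k^{-2}\sum_{i,j}\zeta_i\zeta_jO_{ij}$.
\end{proof}

\subsubsection{Excluding (II) for part (a)}
By Lemma \ref{l:compact}(b), there is $\eta>0$ such that $\E D(P,\mc G)\leq4\eta$ implies $\E G(P)\leq\eps$ for all tame $P$. Take $J$ from Lemma \ref{l:label} for $\eta,m,\Sigma$, and call $v$ bad if $\Delta_J(v)>\eps$.

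Let $p_j=\mathbb P(J=j)$. For $v\in\B$, the functions $\lambda\mapsto\sqrt{p_j}\,\E[e^{i\lambda\ip{x}{v}}\mid J=j]$ are bounded by $1$ and are $C$-Lipschitz. Such functions form a totally bounded subset of $L_2(\mc N(0,1))$. So $\B$ splits into a bounded number $K'$ of classes, within each of which
\begin{align}
\label{class}
\E D(P_{v,J},P_{v',J})\leq\eta.
\end{align}

Suppose that (II) holds. The law $Q_{\pi,x}$ has mean $\ip{x}{\bar v}$ and variance $x^\top\Gamma x$. We have $\E|x^\top Ax|\leq C\|A\|_*$ for symmetric $A$. So by \eqref{alt} and the choice of $J$, this mean and variance are within $\eta+o(1)$ in $L_1$ of functions $a(J)$ and $b(J)\geq0$. By \eqref{dgauss},
\begin{align*}
\E D\big(Q_{\pi,x},\mc N(a(J),b(J))\big)\leq2\eta+o(1).
\end{align*}
Since $D$ is convex, the same bound holds with $Q_{\pi,x}$ replaced by
\begin{align*}
\E[Q_{\pi,x}\mid J]=\int P_{v,J}\,d\pi(v).
\end{align*}
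By \eqref{class}, every $v$ in the support of $\pi$ then has $\E D(P_{v,J},\mc G)\leq3\eta+o(1)$. For large $d$ this gives $\Delta_J(v)\leq\eps$, although $v$ is bad. Hence (I) holds.

\subsubsection{Excluding (II) for part (b)}
Write $m=\|m\|_2e$ with $\|e\|_2=1$, and call $v$ bad if $W_1(\law\ip{x}{v},\law\ip{x^e}{v})>\eps$. The laws with second moment at most $1$ form a $W_1$-compact set. So there is $\eta>0$ such that $D\leq4\eta$ implies $W_1\leq\eps$ for such laws. Put $\tau_0=\eta$. Choose the classes so that \eqref{class} holds for a constant label, and so that $\|v\|_2^2$ varies by at most $\eta$ within a class.

Suppose that (II) holds. By \eqref{opnorm}, the matrix $A=\Sigma^{1/2}O\Sigma^{1/2}$ has $\|A\|_{\rm op}\leq1/t_1$ and $\|A\|_*\leq1$. Write its positive and negative parts as integrals $\int_0^{1/t_1}\Pi_u\,du$ of spectral projections. Separating the projections of rank below $\sqrt d\log d$, we get
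\begin{align*}
\E|x^\top Ax-\tr A|\leq\tau_0+4\sqrt d\log d/t_1=\eta+o(1).
\end{align*}
Let $P_0$ be the convolution of $\law(c\ip{x}{m})$ with $\mc N(0,\tr\Gamma)$. As in part (a), \eqref{alt}, \eqref{dgauss}, convexity and \eqref{class} give $D(\law\ip{x}{v},P_0)\leq2\eta+o(1)$ for all $v$ in the support of $\pi$.

Since $e^\top\Gamma e=o(1)$, some $v$ in this support has $\ip{v}{e}=c\|m\|_2+o(1)$. The $\pi$-mean of $\|v\|_2^2$ is $\|\bar v\|_2^2+\tr\Gamma$, so this $v$ also satisfies $\big|\|v\|_2^2-\ip{v}{e}^2-\tr\Gamma\big|\leq\eta+o(1)$. Thus $D(\law\ip{x^e}{v},P_0)\leq\eta+o(1)$, and $v$ is not bad when $d$ is large. Again (I) holds.

\subsubsection{The cover}
Take an $\eps$-net of the sphere with at most $(3/\eps)^d$ points. Apply the preceding argument to the set $\Omega$ of net points not yet removed, remove the set $W$ given by (I), and repeat. Each round removes a fraction at least $e^{-t_1\omega}/2$ of $\Omega$. So the net is exhausted after at most
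\begin{align*}
1+2e^{t_1\omega}d\log(3/\eps)\leq\exp(d^{1/2+\gamma})
\end{align*}
rounds, when $d$ is large.

For each $W$, put $U=(\operatorname{conv}(W\cup-W)+\eps\B)\cap\B$, and give $U$ the label or unit vector of that round. These sets cover $\B$. A point of $\operatorname{conv}(W\cup-W)$ is the mean of a random element of $W\cup-W$. Averaging $k$ independent copies shows that it is within $k^{-1/2}\leq\eps$ of a signed average of $W$. So every $v\in U$ is within $2\eps$ of a vector that is not bad. Both functions used to define badness are $C$-Lipschitz in $v$, so they are at most $C\eps$ on $U$. \qed

\section{Proofs of the main theorems}
\subsection{Proof of Theorem \ref{t:main}}
\label{s:main}
Apply Proposition \ref{p:cover}(a) with $\gamma/2$ and an accuracy $\eta$, which is fixed in Step 4. Put $C_a=U_a\setminus\bigcup_{a'<a}U_{a'}$ and $z^a=x^{J_a}$. By \eqref{w1},
\begin{align}
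\label{match}
W_1(\law\ip{x}{v},\law\ip{z^a}{v})\leq\eta\quad\text{for all }v\in U_a.
\end{align}
Jensen's inequality gives $\|\ip{z^a}{v}\|_{L_p}\leq(1+\sqrt p)\|\ip{x}{v}\|_{L_p}$ for $p\geq2$. So $x$ and all the $z^a$ are $(\alpha',L')$-subWeibull, where $1/\alpha'=1/\alpha+1/2$ and $L'=L'(\alpha,L)$. These parameters do not depend on $K$ or $\eta$, and we use nothing else about the $z^a$.

Below, $z$ is any $(\alpha',L')$-subWeibull vector and $S$ is any nonempty subset of $T$. We ignore cells that miss $T$, and we prove \eqref{main} with $C\eps$ in place of $\eps$.

\subsubsection{Step 1: reduction to a bounded loss}
Assumption \ref{a:main}(i) gives $\ell(\xi-u)\leq2+2\ell(\xi)+2u^2$. Hence $\E\,\ell(\xi_1-\ip{z}{v})^2\leq C$ for $v\in\B$.

Suppose first that $S$ is finite. Replace $\ell$ by $\min(\ell,A)$ in \eqref{value}, one observation at a time. At the $i$th replacement, let $v_0$ minimize the current objective with the $i$th term deleted, and let $V_0$ be that minimum. The value $V$ before the replacement satisfies $V\leq V_0+\ell(\xi_i-\ip{z_i}{v_0})/n$. The value after it is $\min(V,V_0+A/n)$. So the decrease is at most
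\begin{align*}
\big(\ell(\xi_i-\ip{z_i}{v_0})-A\big)_+/n.
\end{align*}
As $v_0$ is independent of $(z_i,\xi_i)$, this has mean at most $C/(An)$. In total, $V_z(S)$ changes by at most $C/A$ in $L_1$. The same holds for infinite $S$: take increasing finite subsets whose union gives a dense subset of the graph of $R$ over $S$.

We fix $A$ so that this error is at most $\eps$. From now on $0\leq\ell\leq A$. The truncated loss is $C_A$-Lipschitz, and being bounded it also satisfies $|\ell(u)-\ell(u')|\leq C_A|u-u'|^{\alpha'}$.

\subsubsection{Step 2: concentration on all cells}
Changing one observation changes $V_x(T\cap C_a)$ by at most $A/n$. The bounded differences inequality gives
\begin{align}
\label{conc}
\E\max_a\big|V_x(T\cap C_a)-\E V_x(T\cap C_a)\big|\leq A\sqrt{\frac{\log(2N)}{n}}=o(1).
\end{align}
It remains to compare $\E V_x(T\cap C_a)$ with $\E V_{z^a}(T\cap C_a)$ for each $a$.

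\subsubsection{Step 3: reduction to a finite set}
For $v\in T$, let $\pi_jv$ be the centre of a ball containing $v$ in the $j$th cover of Assumption \ref{a:main}(ii). There are at most $e^{3\kappa nj}$ differences $u=\pi_{j+1}v-\pi_jv$. Each has norm at most $2^{1-j}$, and therefore
\begin{align*}
\E\exp\Big(\sum_{i=1}^n\big|\ip{z_i}{u}/(2^{1-j}L')\big|^{\alpha'}\Big)\leq2^n.
\end{align*}
Bound the maximum over $u$ by Jensen's inequality, and sum over $j$ using the subadditivity of $|\cdot|^{\alpha'}$. This gives
\begin{align}
\E\sup_{v\in T}\frac1n\sum_{i=1}^n|\ip{z_i}{v-\pi_{j_0}v}|^{\alpha'}\leq\sum_{j\geq j_0}(2^{1-j}L')^{\alpha'}(3\kappa j+1).
\end{align}
Fix $j_0$ so that the right-hand side is at most $\eps/C_A$. From each fibre of $\pi_{j_0}$ in $T\cap C_a$, select a point at which $R$ is within $\eps$ of its infimum on the fibre. The selected points form a set $T_a\subset U_a$ with $|T_a|\leq e^{\kappa nj_0}$ and
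\begin{align}
\label{finite}
\E|V_z(T_a)-V_z(T\cap C_a)|\leq3\eps.
\end{align}

\subsubsection{Step 4: replacing the covariates}
\label{s:swap}
Put $b=\kappa j_0/\eps$ and
\begin{align*}
F_z=-\frac1{bn}\log\sum_{v\in T_a}\exp\Big(-b\sum_{i=1}^n\ell(\xi_i-\ip{z_i}{v})-bnR(v)\Big).
\end{align*}
Then $|F_z-V_z(T_a)|\leq\eps$. Replace the copies of $x$ by copies of $z^a$, one at a time. At the $i$th step, let $\mu_i$ be the probability measure on $T_a$ proportional to the summands above with the $i$th observation deleted. It is independent of that observation. The expectation of $F$ changes by
\begin{align*}
\frac{\E\log Z_x-\E\log Z_{z^a}}{bn},\qquad Z_z=\int e^{-b\ell(\xi_i-\ip{z}{v})}d\mu_i(v)\in[e^{-bA},1].
\end{align*}
Fix a polynomial that approximates the logarithm within $b\eps$ on $[e^{-bA},1]$. It then suffices to make $\E Z_x^r-\E Z_{z^a}^r$ small for finitely many $r$.

The moment $\E Z_z^r$ is an average, over $\xi_i$ and $v_1,\dots,v_r\in U_a$, of quantities $\E f(Y_z)$. Here $Y_z=(\ip{z}{v_j})_{j\leq r}$, and $f$ is bounded by $1$ and $bC_A\sqrt r$-Lipschitz. Since $U_a$ is symmetric and convex, $\sum_jc_jv_j\in\|c\|_1U_a$ for every $c\in\R^r$. So \eqref{match} gives
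\begin{align*}
\big|\E e^{i\ip{c}{Y_x}}-\E e^{i\ip{c}{Y_{z^a}}}\big|\leq\eta\|c\|_1.
\end{align*}
The laws on $\R^r$ with second moment at most $Cr$ form a weakly compact set, and characteristic functions separate laws. Hence the bounded Lipschitz distance between $\law(Y_x)$ and $\law(Y_{z^a})$ tends to zero with $\eta$, uniformly in everything except $r$.

We can therefore fix $\eta$, depending only on $\alpha,L,\sigma,\kappa,\eps$, so that each replacement changes the expectation by at most $3\eps/n$. Then $|\E F_x-\E F_{z^a}|\leq3\eps$. Combining this with \eqref{finite}, \eqref{conc} and Step 1 proves the theorem. \qed

\subsection{Proof of Theorem \ref{t:one}}
Use Proposition \ref{p:cover}(b) and $z^a=x^{e_a}$. These vectors satisfy \eqref{match} and are uniformly subWeibull, so Section \ref{s:main} proves the first claim.

Now let $\ell(u)=u^2$, and fix a unit vector $e$. Let $Z$ be an $n\times d$ standard Gaussian matrix. Put $Z_\perp=Z(I-ee^\top)$, $w'=Ze$, $w=(\ip{x_i}{e})_{i\leq n}$ and $\xi=(\xi_i)_{i\leq n}$. Choose an orthogonal matrix $O$, depending only on $(\xi,w,w')$, that fixes $\xi$ and aligns the component of $w$ orthogonal to $\xi$ with that of $w'$. The components of $w$ and $w'$ along $\xi$ have second moment at most $1$. The norms $\|w\|_2$ and $\|w'\|_2$ are within $C$ of $\sqrt n$ in $L_2$. Hence $\E\|Ow-w'\|_2^2\leq C$.

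The matrix $O^\top Z_\perp$ has the law of $Z_\perp$ and is independent of $(\xi,w)$. So the rows of $we^\top+O^\top Z_\perp$ are i.i.d.\ copies of $x^e$, independent of $\xi$. For this design, the residual norm at $v$ is
\begin{align*}
\|\xi-\ip{v}{e}Ow-Z_\perp v\|_2,
\end{align*}
which differs from $\|\xi-Zv\|_2$ by at most $\|Ow-w'\|_2$. Chevet's and Dudley's inequalities \cite{Ver}, with Gaussian concentration and Assumption \ref{a:main}, give $\E\sup_{v\in T}\|\xi-Zv\|_2^2\leq Cn$. Consequently
\begin{align*}
|\E V_{x^e}(S)-\E V_g(S)|\leq C/\sqrt n\quad\text{for all nonempty }S\subset T.
\end{align*}
Finally, Steps 1 and 2 applied to $g$ show that $\min_a\E V_g(T\cap C_a)$ is within $C\eps$ of $\E V_g(T)$. This proves \eqref{ls}, after rescaling $\eps$. \qed

\subsection{Proof of Theorem \ref{t:lower}}
Let $v=u\otimes w$, where $u,w$ are independent and uniform on the unit sphere of $\R^p$. For every such $v$ we have $\E_x|\ip{x}{v}|=2/\pi$. For a $K$-label $J$, put $f_J(v)=\E|\ip{x^J}{v}|$, where $v$ is held fixed.

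We first show that $f_J(v)$ is usually close to the Gaussian value $\sqrt{2/\pi}$. Let $h_v$ be either $\ip{x}{v}$ or $\ip{x}{v}^2-1$. For an independent copy $v'=u'\otimes w'$, the inner product $\E_xh_vh_{v'}$ equals, respectively,
\begin{align*}
\ip{u}{u'}\ip{w}{w'}\quad\text{or}\quad(1+2\ip{u}{u'}^2)(1+2\ip{w}{w'}^2)-1.
\end{align*}
Both have $L_2$ norm at most $C/p$, and this norm is the Hilbert--Schmidt norm of $\E_vh_v\otimes h_v$. Conditional expectation given $J$ is a projection of rank at most $K$. Hence
\begin{align*}
\E_v\big\|\E[h_v\mid J]\big\|_{L_2}^2\leq C\sqrt K/p.
\end{align*}
So the conditional mean and second moment of $\ip{x}{v}$ tend to $0$ and $1$, and $\E_vf_J(v)\to\sqrt{2/\pi}$ uniformly in $J$. The function $f_J$ is $1$-Lipschitz in each of $u$ and $w$, and $\sqrt{2/\pi}-2/\pi>0.16$. Concentration on the sphere gives an absolute constant $c_0>0$ such that, for large $p$,
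\begin{align}
\label{small}
\mathbb P_v\big(f_J(v)\leq2/\pi+0.1\big)\leq e^{-c_0p}.
\end{align}
By \eqref{w1}, this already shows that Proposition \ref{p:cover}(a) with $\eps=0.1$ needs at least $e^{c_0\sqrt d}$ sets.

Now suppose that the left-hand side of \eqref{main} is at most $0.1$ whenever $|T|\leq e^{7n}$. Taking $T=\{v\}$ gives $|f_{J_a}(v)-2/\pi|\leq0.1$ for every $v=u\otimes w$ in $C_a$. By \eqref{small}, each cell has $\mathbb P_v$-measure at most $e^{-c_0p}$. Put $c=\min(c_0/15,1/2)$, and let $T$ consist of $\lfloor e^{7n}\rfloor$ independent copies of $v$. With probability at least $1-e^{-n}$, they lie in distinct cells. In that case
\begin{align}
\label{rhs}
\min_a\E V_{x^{J_a}}(T\cap C_a)\geq2/\pi-0.1>1/2.
\end{align}

The true minimum is much smaller. Let $Z$ and $Z'$ be the $n\times p$ matrices whose rows are the Gaussian factors of the $x_i$. Then
\begin{align*}
\frac1n\sum_{i=1}^n|\ip{x_i}{v}|\leq\frac1n\|Zu\|_2\|Z'w\|_2.
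\end{align*}
With probability tending to one, both matrices have operator norm at most $3\sqrt p$. Condition on such matrices. Write $u=\zeta/\|\zeta\|_2$ with $\zeta$ standard Gaussian, in an orthonormal basis whose first $n$ vectors span a space containing the rows of $Z$. The event
\begin{align*}
\max_{j\leq n}|\zeta_j|\leq1/12,\qquad\sum_{j>n}\zeta_j^2\geq p/4
\end{align*}
has probability at least $e^{-3n}/2$, and it implies $\|Zu\|_2\leq\sqrt n/2$. The same holds independently for $w$. So each point of $T$ has empirical risk at most $1/4$ with probability at least $e^{-6n}/4$. It follows that $V_x(T)\leq1/4$ with probability tending to one as $n\to\infty$.

For $n\geq n_0$, we can therefore fix a set $T$ that satisfies \eqref{rhs} and has $\mathbb P(V_x(T)\leq1/4)\geq1/2$. For this set the left-hand side of \eqref{main} exceeds $1/8$, a contradiction. \qed

\end{document}
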